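# Minimax Rates for Universal Denoising with Quantized Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast the context length $k$ and the number $M$ of context quantization levels may grow in universal denoising of a continuous-amplitude sequence of length $n$. For every continuous, invertible memoryless channel and every quantizer, a two-pass scheme is universal whenever $kM=o(n)$. There is a channel on which, for contexts of at least logarithmic length, this condition is also necessary. For Gaussian noise and squared error we show that the minimax regret is $M\sqrt k/n$, up to logarithmic factors, throughout the range $\log n\lesssim k\le n/M$. This rate is attained by an explicit randomized denoiser whose complexity is nearly linear in $n$ and independent of $M$.**

## I. Introduction

A sequence with components in an interval is observed through a known memoryless channel, and is to be reconstructed without a model for the source. The DUDE [3] solves this problem for finite alphabets by competing with the best sliding window rule. It was extended to general outputs in [4] and to continuous inputs in [2].

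To make long windows tractable, Sivaramakrishnan and Weissman [1] quantize the $2k$ neighbors of each noisy symbol to one of $M$ levels and run a separate scalar denoiser on each level. Their Theorem 2 bounds the probability of a large excess loss over the best such scheme, with constants whose dependence on $k$ and $M$ is left implicit. Their Theorems 3 and 4 deduce universality for a suitable sequence $M_n$ and for the context lengths allowed in [2], where the worked example is $k_n=\log\log n$. We replace these guarantees by explicit ones and prove converses.

- For general channels and losses, $kM=o(n)$ suffices for every quantizer (Theorem 1). On some channel it is necessary for any scheme (Theorem 4).
- Our main result concerns Gaussian noise and squared error. An explicit denoiser has regret $O(M\sqrt{k+\log n}\,(\log n)^5/n)$ for every quantizer (Theorem 2). When $kM\le n$, no denoiser can guarantee regret of smaller order than $M\sqrt k/n$ (Theorem 3).

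In Gaussian noise, for example, universality holds with $k=\lfloor n/4\rfloor$ and $M=\lfloor n^{0.49}\rfloor$. The converses are for worst-case quantizers, with $k\ge C_0\log n$ and $M$ at least a constant. For $kM\gg n$ our Gaussian upper and lower bounds do not match, and we leave that range open.

The case $M=1$ is the classical compound decision problem, whose Gaussian regret is $1/n$ up to logarithms [5], [6]. For finite alphabets and unquantized windows, Viswanathan and Ordentlich [7] proved a lower bound of order $c^k/\sqrt n$. The closest work on very long contexts is that of Ordentlich [8]. He showed that direct loss estimation can fail for denoisers that are sensitive to their input, and that slight added noise allows one to match the better of two arbitrary denoisers on the binary symmetric channel.

Theorem 1 adapts the loss estimation method of [3], [4], [9]. The Gaussian denoiser borrows three devices: splitting an observation into two independent ones [10], extrapolating in the variance of added noise [11], and the log-determinant analysis of online least squares [12]. We combine them with a geometrically distributed number of learning steps, which turns a guarantee for noisier data into one at the true noise level. Our Gaussian lower bound mixes a product law with a random code. A related mixture is used in [13] to study posterior covariances.

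Section II fixes notation. Section III treats general channels, Section IV constructs and analyzes the Gaussian denoiser, and Section V proves the converses.

## II. Problem Setting and Notations

Let $x^n\in[a,b]^n$ be an individual sequence. The outputs $Y_i$ are independent, with densities $f_{x_i}$. We assume the following.

- (A1) The map $x\mapsto f_x$ is continuous into $L^1(\mathbb R)$.
- (A2) Distinct input distributions induce distinct output distributions.
- (A3) The loss $\Lambda:[a,b]^2\to[0,\Lambda_{\max}]$ is measurable, and is continuous in its first argument uniformly in the second.

Let $1\le k\le n/4$, $\mathcal I=\{k+1,\dots,n-k\}$ and $n'=n-2k$. A *quantizer* is any measurable $Q:\mathbb R^{2k}\to\{1,\dots,M\}$. The quantized context of symbol $i$ is $c_i=Q(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$. A denoiser $\hat X$ incurs the loss $L_{\hat X}=\frac1{n'}\sum_{i\in\mathcal I}\Lambda(x_i,\hat X_i)$. The benchmark, written $D_k^M$ in [1], is

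$$D^Q(x^n)=\inf_g\frac1{n'}\sum_{i\in\mathcal I}E\,\Lambda\big(x_i,g(c_i,Y_i)\big).$$

The minimax regret is

$$R_n(k,M)=\sup_Q\ \inf_{\hat X}\ \sup_{x^n}\ \big[EL_{\hat X}-D^Q(x^n)\big],$$

where the denoiser may depend on $Q$ and may be randomized.

A *scalar rule* is a measurable $\sigma:\mathbb R\to[a,b]$. Its risk function is $r_\sigma(x)=\int\Lambda(x,\sigma(y))f_x(y)\,dy$. Since $c_i$ is independent of $Y_i$,

$$E\,\Lambda(x_i,g(c_i,Y_i))=\sum_m P(c_i=m)\,r_{g(m,\cdot)}(x_i).\tag{1}$$

Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $\langle v,w\rangle_V=v^TVw$ and $|v|_V^2=v^TVv$.

## III. Universal Denoising for General Channels

### A. Construction of the Denoiser

*Lemma 1:* For each $\epsilon>0$ there are scalar rules $\sigma_1,\dots,\sigma_J$ and bounded measurable functions $\ell_1,\dots,\ell_J$ with the following properties.

1. Every scalar rule $\sigma$ satisfies $\|r_\sigma-r_{\sigma_j}\|_\infty\le\epsilon$ for some $j$.
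2. For all $j$ and $x$, $|\int\ell_jf_x-r_{\sigma_j}(x)|\le\epsilon$.

*Proof:* By (A1) and (A3) the risk functions are uniformly bounded and equicontinuous, so the first property follows from the Arzelà–Ascoli theorem.

The functions $x\mapsto\int\ell f_x$, with $\ell$ bounded, form a subspace of $C[a,b]$. If a signed measure annihilates this subspace, its positive and negative parts induce the same output measure, so it is zero by (A2). The subspace is therefore dense, by the Hahn–Banach theorem. ∎

The first pass finds, for each level $m$, an index $\hat\jmath(m)$ minimizing $\sum_{i:c_i=m}\ell_j(Y_i)$. The second pass outputs $\hat X_i=\sigma_{\hat\jmath(c_i)}(Y_i)$. Each symbol costs one evaluation of $Q$ and $J$ counter updates, and $J$ does not depend on $n$, $k$ or $M$.

### B. Analysis

*Theorem 1:* For each $\epsilon>0$ there are $J$ and $\psi>0$, depending only on $\epsilon$, the channel and the loss, such that for all $n,k,M,Q$ and $x^n$,

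$$P\big(|L_{\hat X}-D^Q(x^n)|>6\epsilon\big)\le4J^Me^{-\psi n/k}.\tag{2}$$

If $k_nM_n=o(n)$ and $\epsilon_n\to0$ slowly enough, then $E|L_{\hat X}-D^{Q_n}(x^n)|\to0$, uniformly over clean sequences and quantizers. If also $k_n\log n=o(n)$, the convergence holds almost surely as well.

*Proof:* For a table $j:\{1,\dots,M\}\to\{1,\dots,J\}$, let $L(j)$ and $\hat L(j)$ be the averages over $\mathcal I$ of $\Lambda(x_i,\sigma_{j(c_i)}(Y_i))$ and $\ell_{j(c_i)}(Y_i)$. By (1) and Lemma 1,

$$|E\hat L(j)-EL(j)|\le\epsilon,\qquad D^Q\le\min_jEL(j)\le D^Q+\epsilon.$$

Let $B$ bound all summands in absolute value. In either average, the summands in one residue class modulo $2k+1$ are independent. By Hoeffding's inequality for such sums [14], each average deviates from its mean by more than $\epsilon$ with probability at most

$$2\exp\Big(-\frac{n'\epsilon^2}{2(2k+1)B^2}\Big)\le2e^{-\psi n/k},\qquad\psi=\frac{\epsilon^2}{12B^2}.$$

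Suppose none of the $2J^M$ averages deviates, and let $j^*$ minimize $EL(j)$. As $\hat\jmath$ minimizes $\hat L$,

$$D^Q-\epsilon\le L(\hat\jmath)\le\hat L(\hat\jmath)+3\epsilon\le\hat L(j^*)+3\epsilon\le D^Q+6\epsilon.$$

This proves (2).

Put $\zeta_n=k_nM_n/n$, and let $\epsilon_n\to0$ so slowly that $\zeta_n(1+\log J)/\psi\to0$. Then the right side of (2) tends to zero. With $\zeta_n=k_n(M_n+\log n)/n$ it is summable, and the Borel–Cantelli lemma applies. ∎

The same growth condition serves for a stationary source. Let $k_n\uparrow\infty$, and quantize symbol by symbol with nested partitions that generate the Borel sets. Then $ED^{Q_n}(X^n)$ is at most the Bayes risk of $X_0$ given $(c_0,Y_0)$. By martingale convergence this tends to the Bayes risk given the entire noisy process, which no denoiser can beat.

## IV. The Modified Denoiser for Gaussian Noise

Let the noise be additive Gaussian and the loss be squared error. After shifting and scaling, $[a,b]=[-A,A]$ and the noise has unit variance. Constants $C,c>0$ depend only on $A$.

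The factor $k$ in (2) arises because one noisy symbol influences $2k$ contexts. The modified denoiser avoids this dependence by learning from slightly noisier copies of the data, for which independent noisy labels can be generated. It then removes the resulting bias by extrapolation.

### A. Construction of the Denoiser

*Parameters.* Set

$$u=\lceil3\log n\rceil,\quad d=4k,\quad\delta=\frac1{32(\sqrt{du}+u)},\quad h=\min\Big\{\frac1d,\frac\delta{64u^2}\Big\},\quad\gamma=\frac{32u^2h}\delta .$$

Then $d^{-1/2}\le\gamma\le1/2$. For $\nu=0,\dots,u$ define nodes and Lagrange weights

$$s_\nu=1+\frac\delta2\Big(1-\cos\frac{\pi\nu}u\Big),\qquad w_\nu=\prod_{\mu\ne\nu}\frac{1-h-s_\mu}{s_\nu-s_\mu}.$$

Thus $P(1-h)=\sum_\nu w_\nu P(s_\nu)$ for every polynomial $P$ of degree at most $u$. We have $w_0\ge1$, and $w_\nu$ has sign $(-1)^\nu$. Taking $P(s)=T_u(1-2(s-1)/\delta)$, with $T_u$ the Chebyshev polynomial, gives

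$$\sum_\nu|w_\nu|=T_u(1+2h/\delta)\le e^{2u^2h/\delta}\le1+\gamma/8.$$

Put $\omega_0=1+(w_0-1)/\gamma$, and $\omega_\nu=w_\nu/\gamma$ for $\nu\ge1$. Then

$$\omega_0\ge1,\qquad\sum_\nu|\omega_\nu|\le9/8.\tag{3}$$

*Features.* Cover $\{|y|\le A+2\sqrt{\log n}\}$ by $O(\sqrt{\log n})$ disjoint intervals of length $1/(2A)$. A *cell* is a pair consisting of a level and an interval. Give each cell $u+1$ coordinates, so that the total dimension is $p\le CM(\log n)^{3/2}$.

If $y$ lies in the interval with center $y_0$, let $\varphi(m,y)\in\mathbb R^p$ equal $(1,t,\dots,t^u)$ on the corresponding cell and zero elsewhere, where $t=2A(y-y_0)$. For uncovered $y$ put $\varphi(m,y)=0$.

Let $\mathcal K\subset\mathbb R^p$ consist of the vectors whose restriction to each cell has norm at most $3A$. Then $|\varphi|^2\le4/3$, and $|\beta^T\varphi|\le4A$ for $\beta\in\mathcal K$.

*Segments.* Cut $\mathcal I$ into consecutive segments of length $2k$, the last possibly shorter. Let $S^+$ be the segment $S$ extended by $k$ positions on each side, so that $|S^+|\le d$. For $y\in\mathbb R^{S^+}$, let $\Phi(y)$ be the matrix with rows $\varphi(Q(y_{i-k}^{i-1},y_{i+1}^{i+k}),y_i)^T$, $i\in S$.

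Odd and even segments are processed separately, so within each run the sets $S^+$ are disjoint. A run maintains a state $(\beta,V)$, initially $(0,I)$.

*A sweep.* A sweep with input $U_0\in\mathbb R^{S^+}$ acts on a copy $(\tilde\beta,\tilde V)$ of the current state.

- Draw $\tau$ with $P(\tau=j)=\gamma(1-\gamma)^j$, $j\ge0$.
- Draw independent standard Gaussian vectors $W_j$, and put $U_j=U_{j-1}+\sqrt h\,W_j$ for $1\le j\le\tau$.
- For $j=\tau,\tau-1,\dots,1$, set $\Phi=\Phi(U_j)$ and $z=(U_j-W_j/\sqrt h)_S$, and update, in this order,

$$\tilde\beta\leftarrow\arg\min_{\beta'\in\mathcal K}\big\{|\beta'-\tilde\beta|_{\tilde V}^2+|z-\Phi\beta'|^2\big\},\qquad\tilde V\leftarrow\tilde V+\Phi^T\Phi.\tag{4}$$

Write the result of the sweep as $(\beta+\theta,V+H)$.

*The denoiser.* For each segment $S$ in turn:

1. For $\nu=0,\dots,u$, add fresh $N(0,(s_\nu-1)I)$ noise to $Y_{S^+}$ and run a sweep on the result, obtaining $(\theta_\nu,H_\nu)$. Since $s_0=1$, no noise is added for $\nu=0$.
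2. Output $\Phi(Y_{S^+})(\beta+\theta_0)$ on $S$, clipped to $[-A,A]$.
3. With $\bar\theta=\sum_\nu\omega_\nu\theta_\nu$, replace the state by

$$\beta^+=\arg\min_{\beta'\in\mathcal K}\Big\{|\beta'-\beta-\bar\theta/4|_V^2+\tfrac18|\beta'-\beta-\theta_0|_{H_0}^2\Big\},\qquad V^+=V+H_0/8.\tag{5}$$

The matrices $V$ and $H$ are block diagonal over cells, and only visited cells change. Since $E\tau\le\sqrt d$, the expected cost is $O(n\sqrt k\log n)$ evaluations of $Q$, and as many least squares problems over a ball in dimension $O(\log n)$.

### B. Analysis

We first show that the features approximate the benchmark.

*Lemma 2:* For every $x^n$ and $Q$ there is $\beta^*\in\mathcal K$ such that

$$\frac1{n'}\sum_{i\in\mathcal I}E\big(\varphi(c_i,Y_i)^T\beta^*-x_i\big)^2\le D^Q(x^n)+C/n.$$

*Proof:* By (1), the optimal rule on a level of positive probability is

$$g(m,y)=\frac{\sum_iP(c_i=m)\,x_i\,e^{x_iy-x_i^2/2}}{\sum_iP(c_i=m)\,e^{x_iy-x_i^2/2}}.$$

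For complex $y$ with $|\operatorname{Im}y|\le1/A$, each term of the denominator has real part at least $\cos1>1/2$ times its modulus. So $g(m,\cdot)$ is analytic and bounded by $2A$ on that strip.

In the variable $t$ of a cell, its $j$th Taylor coefficient is therefore at most $2A\,2^{-j}$ in modulus. The coefficients up to degree $u$ have norm at most $3A$, and the truncation error on $|t|\le1/2$ is at most $A4^{-u}$. Finally, $Y_i$ is uncovered with probability at most $2n^{-2}$. ∎

The next lemma controls the dependence of any bounded statistic on the noise variance.

*Lemma 3:* Let $F:\mathbb R^{d'}\to[-K,K]$ be measurable, with $d'\le d$. Let $G(s)=EF(x+\sqrt sZ)$, where $Z$ is standard Gaussian. Then

$$\Big|G(1-h)-\sum_\nu w_\nu G(s_\nu)\Big|\le CKe^{-u}.\tag{6}$$

If $F\ge0$, then also

$$\tfrac12\sum_\nu|\omega_\nu|G(s_\nu)-CKe^{-u}\le\sum_\nu\omega_\nu G(s_\nu)\le2G(1)+CKe^{-u}.\tag{7}$$

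*Proof:* Put $v=1-1/s$ and $\chi=|Z|^2-d'$. A change of measure gives $G(s)=E[F(x+Z)\lambda_s]$, where

$$\lambda_s=\exp\Big\{\frac{v\chi}2+\frac{d'}2\big(\log(1-v)+v\big)\Big\}.$$

For complex $s$ with $|s-1|\le\rho=1/(5\sqrt d)$ we have $|v|\le1/(4\sqrt d)$ and $|\log(1-v)+v|\le|v|^2$. Also $Ee^{t\chi}\le e^{2dt^2}$ for real $|t|\le1/4$. Hence $E|\lambda_s|^2\le e^{3d|v|^2}\le2$, and $G$ extends analytically to this disc with $|G|\le2K$.

Since $h\le\delta\le\rho/6$, the Taylor polynomial of degree $u$ approximates $G$ within $K6^{-u}$ on $[1-h,1+\delta]$. The extrapolation is exact for that polynomial, and $\sum|w_\nu|\le2$. This proves (6).

The event $\chi>2\sqrt{2du}+4u$ has probability at most $e^{-2u}$ [15]. Outside it, $\lambda_s\le2$ for $1\le s\le1+\delta$. For $F\ge0$, the Cauchy–Schwarz inequality therefore gives $G(s_\nu)\le2G(1)+2Ke^{-u}$. By (3),

$$\sum_{\nu\ge1}|\omega_\nu|G(s_\nu)\le G(1)/4+Ke^{-u},\qquad1\le\omega_0\le9/8,$$

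and (7) follows. ∎

Fix $\beta^*$ from Lemma 2. Fix a segment $S$ and condition on the state $(\beta,V)$ before it, which is independent of $Y_{S^+}$. Clipping can only reduce the loss, so it suffices to bound

$$e_S=E\Big[|\Phi(Y_{S^+})(\beta+\theta_0)-x_S|^2-|\Phi(Y_{S^+})\beta^*-x_S|^2\Big].$$

With $\kappa=(25A^2+1)/h$, define the potential

$$\Psi(\beta,V)=|\beta-\beta^*|_V^2-\kappa\log\det V.$$

From now on, $G(s)$ denotes the expected decrease of $\Psi$ in a sweep whose input has law $N(x_{S^+},sI)$. The next lemma bounds $e_S$ through a hypothetical sweep on data slightly cleaner than those observed.

*Lemma 4:* $(1-\gamma)\big(e_S+G(1)\big)\le G(1-h)$.

*Proof:* Consider one update (4), from $(\tilde\beta,\tilde V)$ to $(\beta',V')$. Suppose that, given $(\tilde\beta,\tilde V,\Phi)$, the vector $z$ has mean $x_S$ and covariance at most $I/h$. Put $\xi=z-\Phi\tilde\beta$ and $q=\Phi(\tilde\beta-\beta^*)$.

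The point $\beta'$ is the projection of $\tilde\beta+V'^{-1}\Phi^T\xi$ onto $\mathcal K$ in the $V'$-norm. Therefore

$$|\beta'-\beta^*|_{V'}^2\le|\tilde\beta-\beta^*|_{\tilde V}^2+|q|^2+2q^T\xi+\xi^T\Phi V'^{-1}\Phi^T\xi.$$

Since $|x_S-\Phi\tilde\beta|^2\le25A^2d\le25A^2/h$, we have $E\xi\xi^T\preceq\kappa I$. The last term thus has mean at most

$$\kappa\operatorname{tr}(I-V'^{-1}\tilde V)\le\kappa\log(\det V'/\det\tilde V).$$

Taking the expectation over $z$ gives

$$|\Phi\tilde\beta-x_S|^2-|\Phi\beta^*-x_S|^2\le\Psi(\tilde\beta,\tilde V)-E\Psi(\beta',V').\tag{8}$$

Now run a sweep with $U_0\sim N(x_{S^+},(1-h)I)$. If $\tau=0$, the potential is unchanged. Condition on $\tau\ge1$, which has probability $1-\gamma$. Then $\tau-1$ has the original law of $\tau$, and $U_1\sim N(x_{S^+},I)$. Thus the updates $j=\tau,\dots,2$ form a sweep with input $U_1$, and they decrease $\Psi$ by $G(1)$ on average.

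The Gaussian vector $U_1-W_1/\sqrt h$ has mean $x_{S^+}$ and covariance $(1/h-1)I$, and it is uncorrelated with $U_1$. It is therefore independent of $(U_1,\tau,W_2,W_3,\dots)$. So (8) applies to the last update, and its left side has expectation $e_S$. ∎

*Theorem 2:* For all $M$, all $1\le k\le n/4$, every quantizer $Q$ and every $x^n\in[-A,A]^n$, the modified denoiser satisfies

$$EL_{\hat X}-D^Q(x^n)\le C\,\frac{M\sqrt{k+\log n}\,(\log n)^5}{n}.$$

*Proof:* Put $\Delta=\beta^*-\beta$ and $\mathcal D(H)=\log\det(V+H)-\log\det V$. A sweep decreases $\Psi$ by

$$2\langle\theta,\Delta\rangle_V-|\theta|_V^2-|\Delta-\theta|_H^2+\kappa\mathcal D(H).\tag{9}$$

The diameter of $\mathcal K$ is at most $6A\sqrt p$. We have $0\le\mathcal D(H)\le\operatorname{tr}H$ because $V\succeq I$, and $E\operatorname{tr}H\le2|S|\sqrt d$ for every input. So each term of (9), averaged over the randomness of the sweep, is a function of the input bounded by

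$$K=C\big(p\|V\|+(p+\kappa)n^{3/2}\big).$$

Lemma 4 and (6) give

$$\frac{1-\gamma}\gamma e_S\le G(1)+\frac{G(1-h)-G(1)}\gamma\le\sum_\nu\omega_\nu G(s_\nu)+\frac{CKe^{-u}}\gamma.$$

Expand the sum using (9). The linear term contributes $2E\langle\bar\theta,\Delta\rangle_V$. Apply the lower bound in (7) to the two squares, and the upper bound to $\kappa\mathcal D(H)$. By (3) and Cauchy–Schwarz, $|\bar\theta|_V^2\le2\sum_\nu|\omega_\nu||\theta_\nu|_V^2$. We obtain

$$\frac{1-\gamma}\gamma e_S\le E\Big[2\langle\bar\theta,\Delta\rangle_V-\tfrac14|\bar\theta|_V^2-\tfrac12|\Delta-\theta_0|_{H_0}^2+2\kappa\mathcal D(H_0)\Big]+\frac{CKe^{-u}}\gamma.$$

The first three terms in brackets sum to $4(|\Delta|_V^2-\Omega(\beta^*))$, where $\Omega$ is the objective in (5). This objective is a nonnegative quadratic with Hessian $2V^+$, minimized over the convex set $\mathcal K$ at $\beta^+$. Hence $\Omega(\beta^*)\ge|\beta^*-\beta^+|_{V^+}^2$. Concavity gives $\mathcal D(H_0)\le8\mathcal D(H_0/8)$. Thus

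$$\frac{1-\gamma}\gamma e_S\le E\Big[4|\beta-\beta^*|_V^2-4|\beta^+-\beta^*|_{V^+}^2+16\kappa\log\frac{\det V^+}{\det V}\Big]+\frac{CKe^{-u}}\gamma.$$

Take full expectations and sum over the segments of one run. The bracketed terms telescope. At all times $E\|V\|\le1+2n^{3/2}$, so the final state has $E\log\det V\le Cp\log n$. There are at most $n$ segments, $1/\gamma\le\sqrt n$ and $e^{-u}\le n^{-3}$, so the error terms total at most $C(p+\kappa)$. Since $|\beta^*|^2\le9A^2p$,

$$\sum_SEe_S\le C\gamma\kappa\,p\log n\le Cu^2(\sqrt{du}+u)\,M(\log n)^{5/2}.$$

Add the two runs, divide by $n'\ge n/2$, and apply Lemma 2. ∎

## V. Converse Results

The loss is squared error throughout this section, and $d$ is now a free parameter. We construct short blocks in which a small amount of side information helps a quantized rule substantially, and we place many such blocks in one sequence.

### A. Reduction to a Single Block

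A *block experiment* of length $d$ with $M_1$ levels consists of:

- a finitely supported random pair $(T,X)$, with $X\in[a,b]^d$ and channel output $Y$;
- maps $q_l:\mathbb R^{d-1}\to\{1,\dots,M_1\}$ for $l\le d$;
- a rule $g_t$ for each value $t$ of $T$.

Writing $Y_{-l}$ for $Y$ without its $l$th component, we define its *advantage* as

$$\Gamma=E\big|X-E[X|Y]\big|^2-\sum_{l=1}^dE\big(X_l-g_T(q_l(Y_{-l}),Y_l)\big)^2.$$

*Lemma 5:* There is a constant $C_0$, depending only on the channel, such that a block experiment with $\Gamma\ge0$ gives

$$R_n(k,M)\ge\frac\Gamma{192}\min\Big\{\frac M{M_1n},\frac1d\Big\}-\frac{\Lambda_{\max}}{n^2}$$

whenever $M\ge M_1+2$ and $\max\{C_0\log n,48d\}\le k\le n/4$.

*Proof:* Draw $\bar x$ uniformly from $\{a,b\}^n$. For distinct $i,j\in\mathcal I$, the events $\bar x_{i+l}\ne\bar x_{j+l}$, $1\le l\le k$, are independent with probability $1/2$, because the pairs $\{i+l,j+l\}$ form a forest. Fewer than $k/3$ of them occur with probability at most $e^{-k/18}$. For large $C_0$ we can therefore fix $\bar x$ so that at least $k/3$ occur for every pair.

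Place

$$N_b=\min\{\lfloor(M-2)/M_1\rfloor,\lfloor n'/(48d)\rfloor\}$$

blocks of length $d$ in $\mathcal I$, with starting points $48d$ apart. Fill them with independent copies of $X$, and use $\bar x$ elsewhere. Any $k$ consecutive positions include at most $k/24$ block positions. So for $i\ne j$ there are at least $k/4$ lags $l$ at which $i+l$ and $j+l$ both lie outside the blocks and $\bar x_{i+l}\ne\bar x_{j+l}$.

A context can now be used to find its own location. Compare each pair of candidate locations by the likelihood ratio on these lags, and select the candidate that strictly wins all its comparisons. By the Bhattacharyya bound, the true location fails to win with probability at most $n(\int\sqrt{f_af_b})^{k/4}$. By (A2) this is at most $n^{-2}$ for large $C_0$.

Define $Q$ as follows. If the selected location $i$ is outside the blocks, output $\bar x_i$. If it is position $l$ of a block, output the block number together with $q_l$ of the other symbols of that block, which all lie in the context. If there is no winner, output $a$. This uses at most $2+N_bM_1\le M$ levels.

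For each realization of the blocks, $D^Q(x^n)$ is at most the expected loss of the rule that outputs $\bar x_i$ on the first two levels and applies each block's own $g_T$ on that block's levels. By independence, the average total loss of any denoiser is at least $N_bE|X-E[X|Y]|^2$. The average regret is thus at least $N_b\Gamma/n'-\Lambda_{\max}n^{-2}$. Finally, $N_b\ge\min\{M/(6M_1),n/(192d)\}$. ∎

### B. Gaussian Noise

*Lemma 6:* For the Gaussian channel there are constants $M_1$, $d_0$ and $c>0$ such that, for every $d\ge d_0$, some block experiment with $M_1$ levels has $\Gamma\ge c\sqrt d$.

*Proof:* Let $I_1(\alpha)$ be the mutual information of the channel with equiprobable inputs $\pm\alpha$. Draw $N=\lceil e^{dI_1(3A/4)}\rceil$ independent uniform words $B^1,\dots,B^N\in\{\pm1\}^d$. Let $T$ be a fair bit. Let $B$ be uniform on the cube if $T=0$, and a uniformly chosen codeword if $T=1$. Put $X=\alpha B$, with $\alpha\in[A/2,A]$ to be chosen.

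Posteriors and information quantities refer to a fixed code. The expectations in the bounds below also average over the code.

*Step 1: knowing $T$ is worth order $\sqrt d$.* The I-MMSE identity [16] states that for $Y=\alpha B+Z$,

$$\frac{\partial}{\partial\alpha}I(B;Y)=\alpha E\big|B-E[B|Y]\big|^2.$$

It gives $I_1'\ge c$ on $[A/2,A]$. Since $I(T;Y)=I(B;Y)-I(B;Y|T)$, it also gives

$$\frac{\partial}{\partial\alpha}I(T;Y)=\Gamma_0/\alpha,\tag{10}$$

where $\Gamma_0$ is the decrease in the minimum mean squared error of $X$ when $T$ is revealed.

Let $p_t$ be the density of $Y$ given $T=t$, and let $v=\frac12\int|p_1-p_0|$. Then

$$\frac{p_1(y)}{p_0(y)}=\frac1N\sum_je^{\imath(B^j;y)},\qquad\imath(B;y)=\sum_l\log(1+B_l\tanh\alpha y_l).$$

For a uniform word and its output, $\imath$ has mean $dI_1(\alpha)$ and variance at most $Cd$. For every $\lambda$,

$$P(\imath>\lambda)-Ne^{-\lambda}\le Ev\le P(\imath>\lambda)+\tfrac12\sqrt{e^\lambda/N}.$$

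The left inequality follows by testing the event $\max_j\imath(B^j;Y)>\lambda$. The right one is the soft covering argument of [17]: the part of $p_1/p_0$ with $\imath\le\lambda$ has variance at most $e^\lambda/N$, and the remainder has $p_0$-mean $P(\imath>\lambda)$.

Take $\alpha_\pm=3A/4\pm C_1/\sqrt d$ and $\lambda_\pm=\log N\pm\sqrt d$. For a large constant $C_1$ and all large $d$, Chebyshev's inequality gives $Ev\le0.1$ at $\alpha_-$ and $Ev\ge0.9$ at $\alpha_+$. By the standard bounds $v^2/2\le I(T;Y)\le v\log2$, the mean of $I(T;Y)$ rises by at least $0.3$ between these points. By (10), some $\alpha\in[\alpha_-,\alpha_+]$ has $E\Gamma_0\ge c_1\sqrt d$. Fix this $\alpha$.

*Step 2: a constant number of levels retains the gain.* Let $\mu_l=E[B_l\mid Y_{-l},T=1]$. Then $E[X_l|Y,T]=g_T(\mu_l,Y_l)$, where

$$g_0(\mu,y)=\alpha\tanh\alpha y,\qquad g_1(\mu,y)=\alpha\,\frac{\mu+\tanh\alpha y}{1+\mu\tanh\alpha y}.$$

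Let $q_l$ be $\mu_l$ rounded to the nearest multiple of $\eta$, where $1/\eta$ is an integer. For $|\mu|\le1$ we have $|\partial_\mu g_1(\mu,Y_l)|\le Ae^{2A(A+|Z_l|)}$, and $Z_l$ is independent of $\mu_l$. By orthogonality, rounding costs at most $CE(\mu_l-q_l)^2$ in coordinate $l$. Here and below we condition on $T=1$.

Let $\pi$ be the posterior of the codeword index given $Y_{-l}$. Then $\mu_l=\sum_j\pi_jB^j_l$, and the signs $B^j_l$ are independent of $\pi$. Hence $E[\mu_l^2|\pi]=\sum_j\pi_j^2$ and $1-|\mu_l|\le2(1-\pi_{\max})$. The grid contains $0$ and $\pm1$, so

$$E[(\mu_l-q_l)^2\mid\pi]\le\min\Big\{\eta^2,\ \sum_j\pi_j^2,\ 2\eta(1-\pi_{\max})\Big\}\le6\sqrt\eta\sum_j\pi_j^{3/2}(1-\pi_j).$$

For the last inequality, use $\min\{\eta^2,\pi_j^2\}\le\sqrt\eta\,\pi_j^{3/2}$ when $\pi_{\max}\le1/2$, and use the third entry of the minimum otherwise.

Because $\pi$ is the posterior and the code is exchangeable, the last sum has mean $E[\pi_1^{1/2}(1-\pi_1)]$, computed with the first word transmitted. Write $\pi_1=1/(1+e^{-\xi})$. Then $\pi_1^{1/2}(1-\pi_1)\le e^{-|\xi|/2}$, and

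$$\xi=\sum_{i\ne l}\alpha B^1_iY_i-\log\sum_{j\ge2}\exp\Big(\sum_{i\ne l}\alpha B^j_iY_i\Big).$$

Condition on $Y_{-l}$ and the other codewords. The logarithm is then constant, and the $B_i^1$, $i\ne l$, are independent with means $\tanh\alpha Y_i$. Except with probability $O(1/d)$, at least $cd$ of these indices have $1\le|Y_i|\le2$. For each of them, $\alpha B_i^1Y_i$ takes two values at distance at least $A$, each with probability at least $c$.

Let $\mathsf q(\cdot)$ denote the largest probability that a random variable assigns to an interval of length $A/2$. The Kolmogorov–Rogozin inequality [18] states that independent variables satisfy $\mathsf q(\sum\xi_i)\le C(\sum(1-\mathsf q(\xi_i)))^{-1/2}$. Consequently $\mathsf q(\xi)\le C/\sqrt d$, and so $Ee^{-|\xi|/2}\le C/\sqrt d$.

Summing over $l$ gives $E\Gamma\ge(c_1-C\sqrt\eta)\sqrt d$. Take $\eta$ to be a small constant, let $M_1=2/\eta+1$, and fix a code that attains at least the average. ∎

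*Theorem 3:* For the Gaussian channel there are $M_0$, $C_0$ and $c>0$, depending only on $A$, such that for $M\ge M_0$ and $C_0\log n\le k\le n/4$,

$$R_n(k,M)\ge c\min\Big\{\frac{M\sqrt k}n,\ \sqrt{\frac Mn},\ 1\Big\}.$$

If in addition $kM\le n$, then

$$c\,\frac{M\sqrt k}n\le R_n(k,M)\le C\,\frac{M\sqrt k}n(\log n)^5.$$

*Proof:* Apply Lemmas 5 and 6 with $d=\max\{d_0,\lfloor\min\{k,n/M\}/48\rfloor\}$. Enlarging $C_0$ ensures that $48d\le k$, and that $n$ is large enough for the term $\Lambda_{\max}n^{-2}$ to be absorbed. The upper bound is Theorem 2. ∎

### C. General Channels

The improvement from $k$ to $\sqrt k$ does not extend to all channels covered by Theorem 1.

*Theorem 4:* There is a channel on $[0,2]$, with smooth densities and satisfying (A1) and (A2), and there are constants $M_0$, $C_0$ and $c>0$, such that

$$R_n(k,M)\ge c\min\{kM/n,1\}$$

for $M\ge M_0$ and $C_0\log n\le k\le n/4$. In this range, $R_n(k_n,M_n)\le o(1)$ if and only if $k_nM_n=o(n)$.

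*Proof:* Let $\phi_0,\phi_1,\phi_2$ be smooth densities with disjoint compact supports, and let $\phi$ be the standard Gaussian density. For $j=0,1,2$ put $f_j=(\phi_j+\phi_{j+1})/2$, with indices modulo 3. With $[x]$ an integer nearest to $x$, define

$$f_x(y)=\cos^2(\pi x)f_{[x]}(y)+\sin^2(\pi x)\phi(y-x).$$

Condition (A1) holds because the cosine vanishes at half-integers. For (A2), suppose $\int f_x\,d\nu(x)=0$ for a signed measure $\nu$. The analytic function $\int\sin^2(\pi x)\phi(y-x)\,d\nu(x)$ vanishes for large $y$, hence everywhere. Taking Fourier transforms shows that $\nu$ is supported on $\{0,1,2\}$. Since $f_0,f_1,f_2$ are linearly independent, $\nu=0$.

On the inputs $\{0,1,2\}$, each output is compatible with exactly two inputs, and they have equal likelihood. Draw 384 codes, each with $N=\lceil(3/2)^d/192\rceil$ independent uniform words in $\{0,1,2\}^d$. Let $T$ choose a code uniformly, and let $X$ be a uniformly chosen word of that code.

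There are at least $(3/2)^d$ untransmitted words, each compatible with $Y$ independently with probability $(2/3)^d$. So the total number $r$ of compatible words is at least two with probability at least $1/2$. Given $Y$ and their indices, the compatible words are independent and uniform over the $2^d$ possibilities. The posterior is uniform over their indices, so the posterior variance of each $X_l$ has conditional mean at least $(1-1/r)/4$. The Bayes risk, averaged over the codes, is thus at least $d/16$.

Let $q_l$ list, for each code, the $l$th symbol of its first word compatible with $Y_{-l}$, or $0$ if there is none. This uses $3^{384}$ levels. Let $g_t$ output entry $t$ of the list. It errs with probability at most $(N-1)(2/3)^{d-1}\le1/128$, and an error costs at most 4. Some choice of codes therefore has $\Gamma\ge d/16-d/32=d/32$.

Lemma 5 with $d=\lfloor k/48\rfloor$ gives the lower bound. The sufficiency of $k_nM_n=o(n)$ is Theorem 1. ∎
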